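# Periodicity of Myopic Best Response Against the Hedge Algorithm in General Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a repeated $m\times n$ zero-sum game in which player X runs Hedge with a small learning rate $\eta$ and player Y takes the myopic best response. Periodicity of this system was known for square rational games with a unique interior equilibrium, with bounds only in the $2\times2$ case. We prove that the actions of Y become periodic in every rational game in which all optimal strategies of Y give the same payoff vector. This covers every game with a unique equilibrium and every game with an interior equilibrium. The period is bounded independently of $\eta$. For $\eta=c/\sqrt T$, the cycle is entered after $O(\sqrt T)$ stages if X has a fully mixed optimal strategy, and otherwise after $O(\sqrt T\ln T)$ stages for almost every $c$. Both orders are sharp. Periodicity can fail as soon as the payoff vectors form a segment, and for unrestricted integer games it is undecidable.

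**Key Words:** Repeated games, Hedge algorithm, Myopic best response, Periodicity

## 1 Introduction

Learning algorithms now take part in many repeated interactions, and an opponent who knows the algorithm can predict its next move. The simplest use of this prediction is to best respond at every stage. Against Hedge, the resulting system is also the classical method of Freund and Schapire [8] for solving zero-sum games approximately. Regret bounds describe its time averages, but say little about the sequence of actions.

Guo and Mu [9, 10] determined this sequence for $2\times2$ integer games without dominant strategies. For horizon $T$ and $\eta$ of order $1/\sqrt T$, they proved that it is periodic after $o(T)$ stages, and they computed the period. The closest later work is by Guo, Mu and Yang [11]. They proved eventual periodicity for small $\eta$ in rational $n\times n$ games with a unique interior equilibrium, under a nonsingularity assumption. Their theorem gives no bound on the period or the entry time. They observed experimentally that uniqueness seems unnecessary, and they left general equilibrium structures open.

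Related phenomena are known for other iterations. Constant-step subgradient methods stay near the optimal set under an error bound [7, 13]. Bounded iterates underlie the perceptron cycling theorem [2] and the $O(1/t)$ rate of herding [16]. On the negative side, Wang [15] showed that AdaBoost, whose step size is adaptive, need not approach a cycle. Andrade et al. [1] showed that continuous-time replicator dynamics is Turing complete.

In this paper, we consider games of arbitrary size. In every real game, we show that the strategy of X is trapped near a single optimal strategy. As a consequence, the time average of Y becomes optimal at rate $O(1/t)$ although $\eta$ is fixed (Theorem 1). Our main result, Theorem 5, then gives periodicity together with bounds on the period and the entry time. It contains the theorem of [9] for large $T$ and the periodicity theorem of [11], and it proves the experimental observation of [11]. Theorem 9 shows that its hypothesis cannot be dropped.

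We take the relative entropy potential from [8], and the passage from boundedness to finitely many states from [11]. The main new difficulties come from actions that are not used in equilibrium. Such actions of Y can push X along its optimal set. Such actions of X keep influencing the best response however small their weights become.

Section 2 sets up the problem and Section 3 develops the trapping argument. Section 4 proves periodicity, Section 5 constructs non-periodic games, and Section 6 lists remaining questions.

## 2 Problem Formulation

Let $A=(a_{ij})\in\mathbb R^{m\times n}$, with $m\ge2$, be the loss matrix of X and the payoff matrix of Y. Denote its columns by $a_1,\dots,a_n$. For $t\ge1$, the *Hedge-myopic system* is
$$L_t=\sum_{\tau<t}a_{j_\tau},\qquad Z_t=\sum_ie^{-\eta L_{i,t}},\qquad x_{i,t}=\frac{e^{-\eta L_{i,t}}}{Z_t},\qquad j_t=\min\arg\max_j x_t^Ta_j. \tag{1}$$
Ties go to the least index, as in [9, 11]. A game with horizon $T$ consists of the first $T$ stages.

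Let $\bar y_t$ be the empirical distribution of $j_1,\dots,j_t$. If the infinite sequence $(j_t)$ is eventually periodic, let $T_s$ be the first stage from which it is periodic, and let $T^*$ be its least period from that stage on.

Write $v$ for the value of the game and $X^*,Y^*$ for the sets of optimal strategies. Our hypothesis for periodicity is the following.

**(U)** The vector $Ay$ is the same for all $y\in Y^*$.

If X has a fully mixed optimal strategy, then $Ay=v\mathbf 1$ on $Y^*$, so (U) holds. It also holds if $Y^*$ is a single point, which is the case for an open dense set of matrices [4].

Subtracting $v$ from all entries does not change (1). Neither does dividing $A$ by a positive integer while multiplying $\eta$ by that integer. Both operations preserve rationality. In the proofs of Sections 3 and 4 we therefore assume $v=0$ and $|a_{ij}|\le1$.

We write $\|\cdot\|$ for the $\ell_1$ norm. Unless stated otherwise, $C$ denotes a constant that depends only on $A$ and may change from line to line.

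Put $f(x)=\max_jx^Ta_j$. On the simplex, $f$ is $1$-Lipschitz, takes values in $[0,1]$, and vanishes exactly on $X^*$. We use three standard facts.

**(F1) Strict complementarity [4].** There are $x^\circ\in X^*$ and $y^\circ\in Y^*$, with supports $I$ and $J$, such that $(Ay^\circ)_i>0$ for $i\notin I$ and $x^{\circ T}a_j<0$ for $j\notin J$. Since $p^TAy^\circ=0$ for every $p\in X^*$, each such $p$ is supported in $I$ and has $p^Ta_j=0$ for $j\in J$. Also, $Ay^\circ$ vanishes on $I$.

**(F2) Hoffman's bound [12].** There is $H>0$ such that every mixed strategy $x$ is within distance $Hf(x)$ of $X^*$.

**(F3) Entropy inequalities.** Let $\mathrm{KL}(p,x)=\sum_ip_i\ln(p_i/x_i)$, where the support of $x$ contains that of $p$. Then
$$\tfrac12\|p-x\|^2\le \mathrm{KL}(p,x)\le\sum_{i:x_i>0}(p_i-x_i)^2/x_i.$$
If $x_i^+\propto x_ie^{-\eta a_{ij}}$, then Hoeffding's lemma [5, Lemma A.1] gives
$$\mathrm{KL}(p,x^+)-\mathrm{KL}(p,x)=\eta p^Ta_j+\ln\sum_ix_ie^{-\eta a_{ij}}\le\eta(p-x)^Ta_j+\eta^2/2. \tag{2}$$

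## 3 Method: Trapping the Strategy of Player X

This section needs neither rationality nor (U).

**Theorem 1.** *For every real matrix $A$ there are $\eta_0,C>0$ with the following property. For $0<\eta\le\eta_0$, there are a stage $t_0\le C\eta^{-1}\ln(1/\eta)$ and a strategy $p\in X^*$ such that $\|x_t-p\|\le C\eta$ for all $t\ge t_0$. Moreover,*
$$\min_i(A\bar y_t)_i\ge v-\frac{\eta^{-1}\ln m+C}{t}\qquad\text{for all }t\ge1. \tag{3}$$

The usual regret bound [5, 8] gives (3) with a non-vanishing term of order $\eta$ in place of $C/t$.

We prove Theorem 1 through three lemmas. For a mixed strategy $x$ that is positive on $I$, define
$$D(x)=\min_{p\in X^*}\mathrm{KL}(p,x),\qquad \mu(x)=\sum_{i\notin I}x_i,$$
and let $\hat x$ be $x$ conditioned on $I$. Then
$$\|x-\hat x\|=2\mu(x),\qquad D(x)=D(\hat x)-\ln(1-\mu(x))\ge\mu(x).$$
Since $p^Ta_j\le0$ for $p\in X^*$, inequality (2) gives
$$D(x^+)\le D(x)-\eta x^Ta_j+\eta^2/2. \tag{4}$$

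Put $\kappa=\min_{i\in I}m^{-2/x_i^\circ}$, and call $x$ *regular* if $x_i\ge\kappa/4$ for all $i\in I$. Let $x$ be regular and let $p$ be a nearest point of $X^*$. By (F3), $D(x)\le4\|p-x\|^2/\kappa+\mu(x)$. By (F2), $\mu(x)\le\|p-x\|\le Hf(x)$. With $B=4H^2/\kappa+H$, every regular $x$ therefore satisfies
$$D(x)\le Bf(x),\qquad\text{and}\qquad D(x)\le Bf(x)^2\ \text{ if }\mu(x)=0. \tag{5}$$

**Lemma 2.** *Let $t_0$ be the first stage with $f(x_t)\le\eta$. For small $\eta$ we have $t_0\le C\eta^{-1}\ln(1/\eta)$, and $t_0\le C/\eta$ if $I$ contains all rows. Moreover, for $t\le t_0$ we have $Z_t\le m$ and $x_{i,t}\ge\kappa$ for all $i\in I$.*

*Proof.* For $t<t_0$, (2) shows that neither $Z_t$ nor $\mathrm{KL}(x^\circ,x_t)$ increases at stage $t$. Thus, for $t\le t_0$, we have $Z_t\le m$ and $\mathrm{KL}(x^\circ,x_t)\le\ln m$. The latter gives $-\sum_ix_i^\circ\ln x_{i,t}\le2\ln m$, so $x_{i,t}\ge\kappa$ on $I$.

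Write $D_t=D(x_t)$, so that $D_1\le\ln m$. For $t<t_0$, (4) gives $D_{t+1}\le D_t-\eta f(x_t)/2$. Hence $D_t\ge\eta^2/2$ and, by (5),
$$D_{t+1}\le\Big(1-\frac{\eta}{2B}\Big)D_t.$$
This proves the first bound on $t_0$. If $I$ contains all rows, the second part of (5) gives $\sqrt{D_{t+1}}\le\sqrt{D_t}-\eta/(4\sqrt B)$, which proves the second bound. □

The next lemma is the key step. It excludes any slow drift along $X^*$.

**Lemma 3.** *For small $\eta$, there is $p\in X^*$ with $\|x_t-p\|\le C\eta$ for all $t\ge t_0$. Furthermore, $j_t\notin J$ for at most $C$ stages $t\ge t_0$.*

*Proof.* Let $t_1$ be the first stage after $t_0$ at which $x_{i,t}<\kappa/2$ for some $i\in I$, with $t_1=\infty$ if there is none. An update multiplies each coordinate by at least $e^{-2\eta}\ge1/2$. So $x_t$ and $\hat x_t$ are regular for $t_0\le t\le t_1$. We work in this range, and all constants are independent of $t_1$.

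*Step 1: the mass outside $I$.* By (5), $D(x_{t_0})\le B\eta$. If $f(x_t)>\eta$, then $D$ does not increase at stage $t$. Otherwise (4) and (5) give $D(x_{t+1})\le B\eta+\eta^2/2$. By induction,
$$\mu(x_t)\le D(x_t)\le(B+1)\eta. \tag{6}$$

*Step 2: the distance to $X^*$.* The strategy $\hat x_{t+1}$ is the Hedge update of $\hat x_t$ by the column $a_{j_t}$. Also,
$$\hat x_t^Ta_{j_t}\ge f(x_t)-2\mu(x_t)\ge f(\hat x_t)-4\mu(x_t).$$
With $C_1=4B+5$, (4) and (6) give
$$D(\hat x_{t+1})\le D(\hat x_t)-\eta f(\hat x_t)+C_1\eta^2.$$
If $f(\hat x_t)>C_1\eta$, then $D(\hat x_t)$ does not increase. Otherwise $D(\hat x_t)\le BC_1^2\eta^2$ by (5). The second case holds at $t_0$, because $f(\hat x_{t_0})\le\eta+2\mu(x_{t_0})$. Therefore
$$D(\hat x_t)\le C_2\eta^2,\qquad C_2=BC_1^2+C_1. \tag{7}$$

*Step 3: the actions outside $J$.* Let $M$ be the set of mixed strategies $\pi$ that are supported in $I$ and satisfy $\pi^Ta_j=0$ for all $j\in J$. By (F1), $M\supseteq X^*$. Let $\pi_t$ minimize $\mathrm{KL}(\cdot,\hat x_t)$ over $M$; this is the information projection of [6].

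By (7), $\mathrm{KL}(\pi_t,\hat x_t)\le C_2\eta^2$. Combining this with (F3), (6) and $\|x_{t+1}-x_t\|\le e^{2\eta}-1$, we get $\|\pi_{t+1}-x_t\|\le C_3\eta$ for $t_0\le t<t_1$. Since $x_t^Ta_{j_t}=f(x_t)\ge0$, it follows that
$$\pi_{t+1}^Ta_{j_t}\ge-C_3\eta. \tag{8}$$

Fix $\gamma>0$ with $x^{\circ T}a_j\le-\gamma$ for all $j\notin J$. By (F2), choose $p_0\in X^*$ with $\|p_0-x_{t_0}\|\le H\eta$. Define
$$p=(1-\theta)p_0+\theta x^\circ,\qquad \theta=(C_3+1)\eta/\gamma.$$
For small $\eta$ we have $p\in X^*$, $\|p-\hat x_{t_0}\|\le C\eta$, and
$$p^Ta_j\le-(C_3+1)\eta\qquad\text{for }j\notin J. \tag{9}$$

Consider $V_t=\mathrm{KL}(p,\hat x_t)-\mathrm{KL}(\pi_t,\hat x_t)$. It is nonnegative because $p\in M$, and $V_{t_0}\le C_4\eta^2$ by (F3). Apply the equality in (2) to $p$ and to $\pi_{t+1}$. The logarithmic terms cancel, so
$$\begin{aligned}V_{t+1}&=\mathrm{KL}(p,\hat x_t)-\mathrm{KL}(\pi_{t+1},\hat x_t)+\eta(p-\pi_{t+1})^Ta_{j_t}\\&\le V_t+\eta(p-\pi_{t+1})^Ta_{j_t}.\end{aligned}$$
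The last term is zero if $j_t\in J$. If $j_t\notin J$, it is at most $-\eta^2$ by (8) and (9). Hence $j_t\notin J$ for at most $C_4$ stages in $[t_0,t_1)$.

We also obtain $\mathrm{KL}(p,\hat x_t)\le(C_2+C_4)\eta^2$. By (F3) and (6), $\|x_t-p\|\le C_5\eta$ throughout the range.

Finally, take $\eta$ so small that $2C_5\eta<\kappa/2$. If $t_1$ were finite, we would have $\|x_{t_1}-x_{t_0}\|<\kappa/2$. Since $x_{i,t_0}\ge\kappa$ on $I$, this contradicts the definition of $t_1$. Thus $t_1=\infty$. □

**Lemma 4.** *For small $\eta$, $t\ge t_0$ and $i\in I$, we have $|L_{i,t}-L_{i,t_0}|\le C$ and $|\ln(Z_t/Z_{t_0})|\le C\eta$.*

*Proof.* By Lemmas 2 and 3, for $i\in I$,
$$\big|\eta(L_{i,t}-L_{i,t_0})+\ln(Z_t/Z_{t_0})\big|=\big|\ln(x_{i,t}/x_{i,t_0})\big|\le C\eta. \tag{10}$$
Only actions outside $J$ contribute to $x^{\circ T}(L_t-L_{t_0})$, so this quantity is bounded by Lemma 3. Averaging (10) with weights $x_i^\circ$ gives the bound on $Z_t$. Substituting it into (10) gives the bound on $L_{i,t}$. □

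*Proof of Theorem 1.* The first assertion follows from Lemmas 2 and 3. By Lemmas 2 and 4, for every row $i$ and every $t$,
$$-\eta t(A\bar y_t)_i=-\eta L_{i,t+1}\le\ln Z_{t+1}\le\ln m+C\eta.$$
This is (3). □

## 4 Periodicity of the Hedge-Myopic System

We can now state the main result.

**Theorem 5.** *Let $A$ be a rational $m\times n$ matrix satisfying (U). There are $\eta_0,C>0$, depending only on $A$, such that the following hold for $0<\eta\le\eta_0$.*

*(a) The action sequence of Y is eventually periodic with $T^*\le C$, and its average over one period belongs to $Y^*$. Moreover, the stages $t\ge C\eta^{-1}\ln(1/\eta)$ split into at most $C$ intervals, on each of which the sequence has a period at most $C$.*

*(b) If X has a fully mixed optimal strategy, then $T_s\le C/\eta$. In this case $(x_t)$ is also periodic from $T_s$ on, with least period $T^*$.*

*(c) For Lebesgue almost every $c>0$, the learning rate $\eta=c/\sqrt T$ gives $T_s=O(\sqrt T\ln T)$ as $T\to\infty$. The implied constant depends on $A$ and $c$.*

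*(d) Suppose $Y^*=\{y^*\}$, and let $q$ be the least common denominator of the entries of $y^*$. Then $q$ divides $T^*$. If $y^*$ has at most two positive entries, then $T^*=q$.*

In the $2\times2$ games of [9], X has a fully mixed optimal strategy, and $y^*$ is proportional to $(|\Delta_2|,|\Delta_1|)$, where $\Delta_j=a_{1j}-a_{2j}$. Parts (b) and (d) then give $T_s=O(\sqrt T)$ and $T^*=(|\Delta_1|+|\Delta_2|)/\gcd(|\Delta_1|,|\Delta_2|)$, which is the period found there.

The proof needs two more lemmas. Put $u=Ay^\circ$, and define the *state*
$$s_t=L_t-(t-1)u,\qquad\text{so that}\qquad s_{t+1}=s_t+a_{j_t}-u. \tag{11}$$
For rational $A$, the polytope $Y^*$ contains a rational point, so $u$ is rational by (U). Let $N$ be a common denominator of the entries of $A$ and $u$. Then $s_t\in N^{-1}\mathbb Z^m$.

**Lemma 6.** *Under the hypotheses of Theorem 5, $\|s_t-s_{t_0}\|\le C$ for all $t\ge t_0$. Hence the set $S=\{s_t:t\ge t_0\}$ has at most $C$ elements.*

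*Proof.* Let $W$ be the space of vectors $d\in\mathbb R^n$ that are supported in $J$ and have sum zero. Suppose $d\in W$ and $(Ad)_I=0$. By (F1), $y^\circ+\varepsilon d\in Y^*$ for small $\varepsilon$, so (U) gives $Ad=0$. By linear algebra,
$$\|Ad\|\le C\|(Ad)_I\|\qquad\text{for all }d\in W. \tag{12}$$

For $j\in J$, let $k_j$ count the uses of action $j$ in stages $t_0,\dots,t-1$. Put $k_j=0$ for $j\notin J$. Then $d=k-\|k\|y^\circ$ lies in $W$, and
$$s_t-s_{t_0}=Ad+e,$$
where $e$ is a sum of at most $C$ vectors $a_j-u$, by Lemma 3. Since $u$ vanishes on $I$, Lemma 4 bounds $(Ad)_I$. Now apply (12). □

We will use a consequence of Rolle's theorem: a real exponential sum with at most $r$ terms either vanishes identically or has at most $r-1$ real zeros. The next lemma is a standard type of sublevel set estimate, and we include its proof.

**Lemma 7.** *Fix a compact interval $K\subset(0,\infty)$ and $R>0$. For each large integer $T$, let $\mathcal F_T$ be a family of at most $T^m$ functions $b(c)=\sum_{l=1}^r\alpha_le^{\omega_lc}$ with $1\le r\le m$ and*
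$$|\alpha_l|\ge1/N,\qquad|\omega_l|\le R\ln T,\qquad|\omega_l-\omega_{l'}|\ge1/(N\sqrt T)\quad(l\ne l').$$
*Then there is $C'$ such that, for almost every $c\in K$ and all sufficiently large $T$, every $b\in\mathcal F_T$ satisfies $|b(c)|\ge T^{-C'}$.*

*Proof.* The operator $\prod_{l\ge2}(\frac{d}{dc}-\omega_l)$ sends $b$ to $\alpha_1e^{\omega_1c}\prod_{l\ge2}(\omega_1-\omega_l)$. The absolute values of its coefficients sum to at most $(1+R\ln T)^m$. So there is $C''=C''(K,R,N,m)$ such that, for large $T$,
$$\max_{0\le h<m}|b^{(h)}(c)|\ge T^{-C''}\qquad\text{for all }c\in K.$$

Put $\delta=T^{-m-2}$ and $\varepsilon_h=\delta^{m-1-h}T^{-C''}$. If $|b(c)|<\varepsilon_0$, then for some $h<m-1$,
$$|b^{(h)}(c)|<\varepsilon_h\qquad\text{and}\qquad|b^{(h+1)}(c)|\ge\varepsilon_{h+1}.$$
Each of the two functions $b^{(h+1)}\pm\varepsilon_{h+1}$ has at most $m$ zeros. So the second inequality defines at most $2m+1$ intervals of $K$. On each of them $b^{(h)}$ is monotone with slope at least $\varepsilon_{h+1}$ in absolute value, so the first inequality holds on a set of length at most $2\delta$.

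Thus $\{c\in K:|b(c)|<\varepsilon_0\}$ has measure at most $2m(2m+1)\delta$. The union of these sets over $\mathcal F_T$ has measure $O(T^{-2})$. The Borel–Cantelli lemma finishes the proof. □

*Proof of Theorem 5.* For $s\in S$ and actions $j,k$, define a function of the real variable $t$ by
$$g_{s,j,k}(t)=\sum_i(a_{ij}-a_{ik})e^{-\eta s_i}e^{-\eta(t-1)u_i}. \tag{13}$$
Since $Z_t\,x_t^T(a_j-a_k)=g_{s_t,j,k}(t)$, the signs of these functions determine $j_t$ from $s_t$.

(a) By Lemma 6, there are at most $C$ functions (13). Each vanishes identically or has at most $m-1$ zeros. Hence $[t_0,\infty)$ splits into at most $C$ intervals, possibly single points, on which all the signs are constant.

On each interval, $j_t$ is a fixed function of $s_t$, and by (11) so is $s_{t+1}$. After at most $|S|$ stages, the state and the action are therefore periodic until the interval ends, with period at most $|S|$. Treating these initial stages as a separate interval gives the stated decomposition.

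The last interval is unbounded, so the action sequence is eventually periodic and $T^*\le|S|$. Let $\bar y$ be its average over a period. For $t\ge T_s$ we have $s_{t+T^*}-s_t=T^*(A\bar y-u)$. The states are bounded, so $A\bar y=u\ge0$, and hence $\bar y\in Y^*$. In particular,
$$s_{t+T^*}=s_t\qquad\text{for }t\ge T_s. \tag{14}$$

(b) Here $I$ contains all rows and $u=0$. The functions (13) are constant, so $T_s\le t_0+|S|\le C/\eta$ by Lemma 2. By (14), $L_t=s_t$ has period $T^*$ from $T_s$ on, and so does $x_t$. No smaller period is possible, because $x_t$ determines $j_t$.

(c) Fix a compact interval $K\subset(0,\infty)$. We have $|s_{i,t_0}|\le2t_0$. By Lemmas 2 and 6, there is $R$ such that for large $T$ and every $c\in K$, the set $S$ is contained in
$$G_T=\{s\in N^{-1}\mathbb Z^m:\|s\|_\infty\le R\sqrt T\ln T\}.$$
Group the terms of (13) by the value $\lambda$ of $u_i$:
$$g_{s,j,k}(t)=\sum_\lambda b_{s,j,k,\lambda}(c)\,e^{-\eta(t-1)\lambda},\qquad b_{s,j,k,\lambda}(c)=\sum_{i:u_i=\lambda}(a_{ij}-a_{ik})e^{-cs_i/\sqrt T}.$$
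Let $\mathcal F_T$ consist of the functions $b_{s,j,k,\lambda}$, with $s\in G_T$, that do not vanish identically. This family does not depend on $c$. After collecting equal exponents, it satisfies the hypotheses of Lemma 7 for large $T$.

So, for almost every $c\in K$ and all large $T$, each coefficient $b_{s,j,k,\lambda}(c)$ is either zero or has absolute value in $[T^{-C'},T^{C'}]$. Here we have enlarged $C'$ to include the trivial upper bound.

Distinct values of $\lambda$ differ by at least $1/N$. Once $\eta(t-1)\ge N(2C'\ln T+\ln m)$, the nonzero term with the least $\lambda$ outweighs the sum of all the others. Thus all signs in (13) are constant after $O(\sqrt T\ln T)$ stages, and the argument of (a) gives $T_s=O(\sqrt T\ln T)$. Countably many intervals $K$ cover $(0,\infty)$.

(d) By (a), $T^*y^*$ is an integer vector, so $q$ divides $T^*$. Only actions in the support of $y^*$ occur in the cycle. If there is one such action, then $T^*=q=1$.

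Suppose there are two, and let $j$ be one of them. For large $t$, count the uses of $j$ in the window $[t,t+q)$. This count changes by at most one when the window slides, and its average over a period is the integer $qy_j^*$. So some window has action counts exactly $qy^*$. For this window, (11) gives $s_{t+q}=s_t$. The window lies in the last interval of (a), where the state determines the future. Hence $q$ is a period. □

**Remark.** If X has no fully mixed optimal strategy, then $x_{i,t}\to0$ for $i\notin I$, so $(x_t)$ itself is not periodic. By (14), however, $(\hat x_t)$ is periodic from $T_s$ on, and $x_t-\hat x_t\to0$ exponentially fast.

For generic real games, the same proof gives an exact criterion. It involves the rationality of the equilibrium and not that of the matrix.

**Corollary 8.** *Let $A$ be real with $Y^*=\{y^*\}$. For all sufficiently small $\eta$, the action sequence is eventually periodic if and only if $y^*$ is rational.*

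*Proof.* If the sequence is eventually periodic, its average over a period is rational, and it is optimal by (3).

Conversely, let $y^*$ have denominator $q$. In the proof of Lemma 6, uniqueness shows that $d\mapsto(Ad)_I$ is injective on $W$. So the vector $d$ there is bounded, and it lies in $q^{-1}\mathbb Z^n$. Both $d$ and $e$ take finitely many values, so $S$ is finite. The proof of Theorem 5(a) now applies. □

The following examples show the limits of Theorem 5.

**Example 4.1 (entry time).** Let
$$A=\begin{pmatrix}1&-1\\-2&2\\2&0\end{pmatrix}.$$
The unique equilibrium is $x^*=(\frac23,\frac13,0)$, $y^*=(\frac12,\frac12)$. Let $r_t$ be the number of uses of action 1 minus the number of uses of action 2 before stage $t$. Then $L_t=(r_t,-2r_t,t-1+r_t)$, and action 1 is chosen exactly when
$$2e^{3\eta r_t}\le1+e^{-\eta(t-1)}.$$

Let $\eta$ be small. By Theorem 5(d), $r_t$ alternates between two integers $k-1$ and $k$ from $T_s$ on. Letting $t\to\infty$ gives $k-1\le-\zeta<k$, where $\zeta=\ln2/(3\eta)$. Action 2 is played with $r_t=k$ at stage $T_s$ or $T_s+1$. Hence $1+e^{-\eta T_s}<e^{3\eta(k+\zeta)}$, that is,
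$$T_s>\frac1\eta\ln\frac1{e^{3\eta\varepsilon}-1},\qquad\varepsilon=\zeta-\lceil\zeta\rceil+1\in(0,1]. \tag{15}$$
In particular $T_s\ge(1-o(1))\eta^{-1}\ln(1/\eta)$, so the order in (c) is sharp.

The bound (15) also tends to infinity as $\zeta$ decreases to an integer. Put $\eta=c/\sqrt T$. For each $T_0$, the set of $c$ for which the bound exceeds $T$ for some $T\ge T_0$ therefore contains an open dense set. By Baire's theorem, a dense set of $c$ has $T_s>T$ for infinitely many $T$. So "almost every" in (c) cannot be replaced by "every".

Finally, delete the third row. The cycle of $(x_t)$ then lies within $O(\eta)$ of $(\frac23,\frac13)$, while $x_t$ starts at $(\frac12,\frac12)$ and moves by $O(\eta)$ per stage. So the order in (b) is sharp as well.

**Example 4.2 (period).** The formula $T^*=q$ does not extend to all supports. Index the rows by $\mathbb Z_5\cup\{*\}$. Let the first column be $(1,0,1,1,2,-5)^T$, and let the others be $a_j=2e_j-e_{j-1}-e_{j+1}$ for $j\in\mathbb Z_5$.

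All columns have sum zero, and $\sum_{j\in\mathbb Z_5}a_j=0$, so $v=0$. If $Ay\ge0$, then $Ay=0$. Row $*$ then excludes the first column, and the other rows force $y$ to be uniform on $\mathbb Z_5$. Thus $y^*$ is unique and $q=5$.

All columns tie at stage 1, so the first is played. We claim that afterwards the restriction of $L_t$ to $\mathbb Z_5$ alternates between the forms
$$\mathbf 1+e_{k-1}-e_{k+1}\qquad\text{and}\qquad\mathbf 1+e_{k-1}-e_k+e_{k+1}-e_{k+2},$$
starting from the first form with $k=0$. In both forms row $*$ has strictly the largest weight, so the first column has negative payoff.

Put $\alpha=e^\eta-1$ and $\beta=1-e^{-\eta}$, so that $\alpha>\beta>0$. In the two forms, the payoffs of $a_{k-1},\dots,a_{k+3}$ are positive multiples of
$$(-2\beta,\ \beta-\alpha,\ 2\alpha,\ -\alpha,\ \beta)\quad\text{and}\quad(-\alpha-2\beta,\ 2\alpha+2\beta,\ -2\alpha-2\beta,\ 2\alpha+\beta,\ \beta-\alpha).$$
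So Y plays $k+1$ and then $k$, which returns the system to the first form with $k$ increased by one. This proves the claim. For every $\eta>0$ the cycle is $1,0,2,1,3,2,4,3,0,4$, and $T^*=2q$.

**Example 4.3 (learning rate).** Let
$$A=\begin{pmatrix}2&-4&1&-1\\-4&2&-1&1\end{pmatrix}.$$
Here $v=0$ and $Y^*=\{(0,0,\frac12,\frac12)\}$. If $e^{2\eta}>3$, the actions are $3,2,1,2,1,\dots$, and $L_{1,t}-L_{2,t}$ alternates between $2$ and $-4$ from stage 2 on. The average over the cycle guarantees only $-1$. So (3) and Theorem 5(a) do require a small learning rate.

## 5 Non-periodicity of the Hedge-Myopic System

Condition (U) says that the polytope $AY^*=\{Ay:y\in Y^*\}$ has dimension zero. We now show that dimension one already allows non-periodic play.

**Theorem 9.** *(a) There is a $16\times9$ integer matrix with $\dim AY^*=1$ whose action sequence is not eventually periodic for any $\eta>0$.*

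*(b) From a two-counter program $P$ one can compute an integer matrix such that, for every $\eta>0$, the action sequence is eventually periodic if and only if $P$ halts from zero counters.*

This halting problem is undecidable [14]. Hence no algorithm can recognize exactly the integer games whose play is eventually periodic for small $\eta$.

The proof lets rows with vanishing weight store counters. A *counter graph* with $k\ge1$ counters is a finite directed graph without loops on a vertex set $Q$. Each vertex $r$ has a nonempty ordered list of outgoing edges, an increment $\delta_r\in\{0,\pm e_1,\dots,\pm e_k\}$, and an integer linear form $\ell_r(z,\tau)$ on $\mathbb R^k\times\mathbb R$.

A *run* moves from the configuration $(\sigma,z,\tau)\in Q\times\mathbb Z^k\times\mathbb N$ to $(r,z+\delta_\sigma,\tau+1)$. Here $r$ is the first out-neighbour of $\sigma$ that minimizes $\ell_r(z,\tau)$.

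**Lemma 10.** *From a counter graph one can compute an integer matrix with $4|Q|$ rows, one column for each edge, and $2k+1$ further columns, such that $\dim AY^*\le k$. For every $\eta>0$, its action sequence eventually coincides with the edge sequence of a run from some configuration.*

*Proof.* Replace each $\ell_r$ by $|Q|\ell_r-\sum_{r'}\ell_{r'}+\Lambda\tau$, where $\Lambda$ is a large integer. This does not change the runs. Now $\sum_r\ell_r=|Q|\Lambda\tau$, and $\ell_r(\delta,1)\ge1$ whenever $\|\delta\|\le3$.

For $r\in Q$ and $\sigma\in Q\cup\{*\}$, put $\psi_r(\sigma)=0$ if $\sigma\in\{r,*\}$, and $\psi_r(\sigma)=1$ otherwise. Let $F(\sigma,z,\tau)$ be the vector that has, for each $r\in Q$, the four entries
$$\pm2\psi_r(\sigma),\qquad\ell_r(z,\tau)\pm\psi_r(\sigma).$$
The columns of $A$ are, in this order:

- a *start column* $F(\sigma_0,0,1)$, for a fixed $\sigma_0\in Q$;
- an *edge column* $F(r',\delta_r,1)-F(r,0,0)$ for each edge $r\to r'$, respecting the order of the edges;
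- the *idle columns* $F(*,\pm3e_h,1)$, for $1\le h\le k$.

The uniform strategy on the rows $\pm2\psi_r$ has loss zero against every column, and the idle columns are nonnegative. So $v=0$. For $y\in Y^*$, the two entries of $Ay$ in the rows $\pm2\psi_r$ are opposite and nonnegative, hence zero. It follows that $Ay=F(*,\bar\delta,1)$ for some $\bar\delta\in\mathbb R^k$, and so $\dim AY^*\le k$.

All columns have the same sum, so the start column is played at stage 1. We show by induction that, for $t\ge2$,
$$L_t=F(\sigma,z,t-1)\quad\text{for some }\sigma\in Q,\ z\in\mathbb Z^k\text{ with }\|z\|\le3(t-1). \tag{16}$$

Assume (16), and put $w_r=e^{-\eta\ell_r(z,t-1)}\le e^{-\eta(t-1)}$. Define $b_\sigma=0$, and $b_r=4\sinh2\eta+2w_r\sinh\eta$ for $r\ne\sigma$. Define $g\in\mathbb R^k$ and $g_0\in\mathbb R$ by the identity
$$g^T\delta+g_0=2\sum_rw_r\cosh(\eta\psi_r(\sigma))\,\ell_r(\delta,1).$$
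Call $\sum_ie^{-\eta L_{i,t}}a_{ij}-g_0$ the *score* of column $j$. Player Y maximizes the score. Summing over the four rows of each vertex gives:

| Column | Score |
|---|---|
| start | $-\sum_{r\ne\sigma_0}b_r$ |
| edge $r\to r'$ | $b_{r'}-b_r+g^T\delta_r$ |
| idle | $\pm3g_h$ |

Put $E=2\sinh\eta$ and $G=\|g\|_\infty$. Every edge leaving $\sigma$ scores at least $4E-G$, and the best idle column scores $3G$. The start column and all other edges score less than $E+G$.

Since $\max\{4E-G,3G\}\ge E+G$, player Y chooses an edge leaving $\sigma$ or an idle column. Both choices preserve (16). In particular, the edge $\sigma\to r$ gives $L_{t+1}=F(r,z+\delta_\sigma,t)$.

As $t\to\infty$, all $w_r$ tend to zero, so eventually $G<E$. From then on, the edges leaving $\sigma$ beat the idle columns. Among these edges, Y chooses the first whose endpoint $r$ has the largest $b_r$, that is, the least $\ell_r(z,t-1)$. This is one step of a run. □

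*Proof of Theorem 9.* (a) Take one counter and the path $U'-U-D-D'$, with edges in both directions. The increment is $+1$ at $U,U'$ and $-1$ at $D,D'$. The forms are
$$\ell_U=\ell_D=0,\qquad\ell_{U'}=2z-\tau,\qquad\ell_{D'}=-z,$$
and ties go to the unprimed vertex. Lemma 10 gives a $16\times9$ matrix.

A run passes from $U$ to $D$ exactly when $2z\ge\tau$, and from $D$ to $U$ exactly when $z\le0$. While it stays in $\{U,U'\}$, the quantity $2z-\tau$ increases by one at each step. So it passes to $D$ at some time $\tau$, with $z\ge\tau/2$. It then stays in $\{D,D'\}$ for a finite number of steps, which is at least $\tau/2$.

Every run thus makes infinitely many finite stays in $\{D,D'\}$, and their lengths are unbounded. So no run is eventually periodic. Finally, $\dim AY^*\le1$ by Lemma 10, and dimension zero is excluded by Theorem 5.

(b) Counter graphs can carry out any program built from unit increments, unit decrements and sign tests. To test $z_h>0$, use a vertex with two out-neighbours of its own, having the forms $0$ and $-z_h$ in this order. All three vertices have increment zero. The test $z_h<0$ is symmetric.

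Lemma 10 does not control the initial configuration. We handle this by restarting $P$ with a growing time budget, a device used for mortality problems in [3]. Let $z_1,z_2$ be the counters of $P$. Add two counters $z_3,z_4$, and consider the following program.

1. Bring $z_1,z_2,z_4$ to zero by unit steps, compensating each change of $z_4$ by the opposite change of $z_3$.
2. Run $P$ from its first instruction. Before each instruction, test $z_3$. If $z_3\le0$, add one to $z_3$ and go to step 1. Otherwise move one unit from $z_3$ to $z_4$ and continue. If $P$ halts, go to step 1.

From any configuration, this program reaches the beginning of step 1 in finite time. Every later round starts $P$ with $z_1=z_2=z_4=0$ and budget $z_3$. The budget grows by one if $P$ is interrupted, and is unchanged if $P$ halts.

If $P$ halts, the budget eventually suffices and all later rounds are identical, so the run is eventually periodic. If $P$ does not halt, the rounds are finite but their lengths are unbounded, so the run is not eventually periodic. Lemma 10 transfers this to the action sequence. □

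## 6 Conclusion and Future Work

For small learning rates, myopic play against Hedge becomes periodic in every rational game satisfying (U), with a bounded period and entry times of sharp order. Without (U), the time average of Y still becomes optimal at rate $O(1/t)$, but the actions may never cycle.

Several questions remain. Our constants depend on the game through $H$, $\gamma$ and $\kappa$, among other quantities, and we have not tried to optimize them. The formula $T^*=q$ holds for supports of size two and fails for size five; sizes three and four are open. Finally, when X has no fully mixed optimal strategy, Theorem 5(c) does not decide whether a prescribed value such as $c=\sqrt{8\ln m}$ is exceptional, although Theorem 5(a) applies to it.

## References

[1] Andrade G P, Frongillo R, Piliouras G, No-regret learning in games is Turing complete, arXiv:2202.11871, 2022.

[2] Block H D, Levin S A, On the boundedness of an iterative procedure for solving a system of linear inequalities, *Proceedings of the American Mathematical Society*, 1970, 26: 229-235.

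[3] Blondel V D, Bournez O, Koiran P, Papadimitriou C H, Tsitsiklis J N, Deciding stability and mortality of piecewise affine dynamical systems, *Theoretical Computer Science*, 2001, 255: 687-696.

[4] Bohnenblust H F, Karlin S, Shapley L S, Solutions of discrete, two-person games, *Contributions to the Theory of Games I*, Princeton University Press, 1950: 51-72.

[5] Cesa-Bianchi N, Lugosi G, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[6] Csiszár I, I-divergence geometry of probability distributions and minimization problems, *Annals of Probability*, 1975, 3: 146-158.

[7] Dwork N, Tsao C, Balbás J, Coleman C, Pauly J M, Bounds on the distance of subgradient trajectories to the optimal set, arXiv:2611.31773, 2026.

[8] Freund Y, Schapire R E, Adaptive game playing using multiplicative weights, *Games and Economic Behavior*, 1999, 29: 79-103.

[9] Guo X, Mu Y, Taking myopic best response against the Hedge algorithm.

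[10] Guo X, Mu Y, The optimal strategy against Hedge algorithm in repeated games, arXiv:2312.09472, 2023.

[11] Guo X, Mu Y, Yang X, Periodicity in Hedge-myopic system and an asymmetric NE-solving paradigm for two-player zero-sum games, arXiv:2403.04336, 2024.

[12] Hoffman A J, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, 1952, 49: 263-265.

[13] Johnstone P R, Moulin P, Faster subgradient methods for functions with Hölderian growth, *Mathematical Programming*, 2020, 180: 417-450.

[14] Minsky M L, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[15] Wang E Y, Resolving AdaBoost cycling with LLMs: A computer-assisted counterexample, arXiv:2604.07055, 2026.

[16] Welling M, Herding dynamical weights to learn, *Proceedings of the 26th International Conference on Machine Learning*, 2009: 1121-1128.
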